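\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{SA}{Standing Assumption}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\av}{\overline{\alpha}_V}
\newcommand{\aw}{\alpha_W}
\newcommand{\cs}{c_{\mathrm{stop}}}
\newcommand{\cb}{\bar c}
\newcommand{\Vrun}{V^{\mathrm{run}}}

\title{Stopping value iteration with a held tolerance:\\ global stability and sharp performance bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when to stop value iteration (VI), started from zero and computed exactly, for undiscounted deterministic problems whose optimal cost is bounded above, and whose stage cost is bounded below, by comparison functions of a state measure. In this setting, Granzotto et al.\ proved that a small enough stopping tolerance gives semiglobal practical stability. They bounded the closed-loop cost when the comparison functions are linear. We test their criterion at the current state only, and we keep the tolerance in memory until it has to be tightened. The closed loop is then uniformly globally asymptotically stable for every stopping function that is bounded below by a class-$\K$ function of the state measure. The stopping function need not be small, and the comparison functions need not be linear or known. We bound the closed-loop cost and show that the bound is attained. With a suitable tightening rule, the loss over the whole infinite run is at most the value function error certified at the initial state. We also prove that no memoryless rule that sees only the state measure and the iterates at the current state can stabilize all such problems. The cost bound extends to stochastic and discounted problems under a concavity condition.
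\end{abstract}

\section{Introduction}

Value iteration (VI) produces functions $V_0,V_1,\dots$ that approach the optimal value function $V_\infty$. It is usually interrupted when the residual $V_d-V_{d-1}$ falls below a stopping function $\cs$. For undiscounted nonlinear problems there is no contraction argument that turns a small residual into a guarantee. \citet{G21} supplied a substitute, based on stabilizability and detectability with respect to a state measure $\sigma$. They proved that $V_\infty-V_d\le\av\circ\aw^{-1}(\cs)$, where $\av$ and $\aw$ are the comparison functions in these two properties, and that the closed loop is semiglobally practically stable as $\cs$ is reduced. When $\aw(s)=s$, $\av(s)=\gamma s$ and $\cs=\varepsilon\sigma$, they obtained exponential stability for $\varepsilon<1/\gamma$, with a closed-loop cost that exceeds $V_\infty(x)$ by at most $\gamma^3\varepsilon\sigma(x)/(1-\gamma\varepsilon)$.

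The proofs of these guarantees use the criterion only at the current state, which is attractive because such a test can be carried out online. However, they charge one truncation error at every time step. This is why the tolerance has to be small compared with constants that are rarely known.

Our goal is to remove this restriction. We observe that, while the tolerance is constant and below the stage cost, the number of iterations needed to meet it strictly decreases along the closed loop, and no error is incurred. An error is charged only when the tolerance is tightened. We therefore let the controller hold its tolerance for as long as possible, at the price of one scalar of memory. Under the standing assumptions of \citet{G21}, and for any $\cs$ bounded below by a class-$\K$ function of $\sigma$, this gives the following.
\begin{itemize}
\item The closed loop is uniformly globally asymptotically stable, however large $\cs$ is. The controller does not need to know $\av$ or $\aw$ (Theorem~\ref{th:stab}).
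\item With a tightening rule adapted to $\av\circ\aw^{-1}$, the closed-loop cost from $x$ is at most $V_\infty(x)+\av\circ\aw^{-1}(\cs(x))$. In the linear case above, halving the tolerance gives a loss of at most $(\gamma-1)\varepsilon\sigma(x)$ for every $\varepsilon>0$ (Theorem~\ref{th:perf}). The general bound behind these estimates is attained for constant stopping functions (Theorem~\ref{th:sharp}).
\item The memory cannot be dropped. In the linear case with $\gamma\ge3$, the stability threshold of the memoryless test at the current state lies between $1/(\gamma-1)$ and $1/(\gamma-2)$. No memoryless rule based on $\sigma$ and the iterates at the current state works for all $\gamma$ (Theorem~\ref{th:memory}).
\end{itemize}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:design} describes the stopping rule. Section~\ref{sec:main} contains the main results, followed by extensions to stochastic and discounted problems and to a weaker detectability property. Examples are given in Section~\ref{sec:example} and conclusions in Section~\ref{sec:conclusion}. All proofs are in Section~\ref{sec:proofs}.

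\medskip\noindent\textbf{Prior literature.}
The closest work after \citet{G21} is \citet{G26}, which allows discounting and non-zero initial value functions. There, the criterion must hold at every state of a region, and a single final iterate is used for control. Stability is practical in general, and global asymptotic under extra conditions on the criterion and the comparison functions. When the residual is below $\varepsilon\aw(\sigma)$ at all states, with $\varepsilon<1$, relaxed dynamic programming \citep{GR08} gives stability and a cost of at most $V_\infty/(1-\varepsilon)$. Results about a single iterate cannot give Theorem~\ref{th:stab}, because the standing assumptions allow problems in which no iterate is asymptotically stabilizing; see Section~\ref{sec:example}.

Our rule draws on model predictive control. Horizons that shrink along the closed loop go back at least to \citet{MM93}; see also \citet{K16}. Both works use terminal ingredients. \citet{JP11} and \citet{PW11} adapt the prediction or control horizon online so as to enforce a relaxed Lyapunov inequality. Contractive schemes \citep{KM00,A17} require or promote a decrease of the state over a bounded horizon. In particular, \citet{A17} uses an internal level that is lowered when the state reaches it, much like our tolerance. What we add is an analysis of this mechanism when it is driven by the VI residual. It needs no added constraint, penalty or known horizon, and it gives a sharp comparison with $V_\infty$.

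\medskip\noindent\textbf{Notation.}
A function $\R_{\ge0}\to\R_{\ge0}$ belongs to $\K$ if it is continuous, strictly increasing and vanishes at $0$, and to $\K_\infty$ if it is also unbounded. A continuous function $\beta$ belongs to $\KL$ if it is in $\K$ in its first argument and decreases to $0$ in its second. We write $\I$ for the identity on $\R_{\ge0}$ and $\kappa^{(j)}$ for the $j$-fold composition of $\kappa$, with $\kappa^{(0)}=\I$.

\section{Problem Statement}\label{sec:problem}

We consider the system and cost
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k),\qquad J(x_0,\boldsymbol u):=\sum_{k=0}^\infty\ell(x_k,u_k),
\end{equation}
with $x_k\in\R^n$, $u_k\in\U(x_k)\subseteq\R^m$ and $\ell\ge0$. The infimum of $J(x,\cdot)$ over admissible input sequences is $V_\infty(x)$. Starting from $V_{-1}:=0$, VI computes
\begin{equation}\label{eq:VI}
V_d(x):=\min_{u\in\U(x)}\big\{\ell(x,u)+V_{d-1}(f(x,u))\big\},\qquad d\ge0.
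\end{equation}
We denote the set of minimizers by $\U_d(x)$ and the residual by $r_d:=V_d-V_{d-1}$. The stopping criterion at $x$ is
\begin{equation}\label{eq:stop}
r_d(x)\le\cs(x).
\end{equation}
The next two assumptions are those of \citet{G21}. They are in force unless we say otherwise.

\begin{SA}[SA1]
There are $\av,\aw\in\K_\infty$ and a continuous $\sigma:\R^n\to\R_{\ge0}$ such that, for all $x\in\R^n$:
(i) the infimum defining $V_\infty(x)$ is attained and $V_\infty(x)\le\av(\sigma(x))$;
(ii) $\ell(x,u)\ge\aw(\sigma(x))$ for all $u\in\U(x)$.
\end{SA}

\begin{SA}[SA2]
The minimum in \eqref{eq:VI} is attained for all $x\in\R^n$ and $d\ge0$.
\end{SA}

Since $V_d$ is the optimal cost over $d+1$ stages and $\ell\ge0$, we have
\begin{equation}\label{eq:chain}
\aw(\sigma(x))\le V_0(x)\le V_1(x)\le\dots\le V_\infty(x)\le\av(\sigma(x)).
\end{equation}
Our bounds are expressed through any $\chi\in\K_\infty$ such that
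\begin{equation}\label{eq:chi}
V_\infty(x)\le V_0(x)+\chi(V_0(x))\qquad\text{for all }x\in\R^n.
\end{equation}
This is not an extra assumption. By \eqref{eq:chain}, one can always take $\chi=\av\circ\aw^{-1}$, and one can take $\chi=\av\circ\aw^{-1}-\I$ if this function is in $\K_\infty$.

\begin{assumption}\label{as:c}
There is $\alpha_c\in\K$ such that $\cs(x)\ge\alpha_c(\sigma(x))$ for all $x\in\R^n$.
\end{assumption}

As $\alpha_c$ may be bounded, Assumption~\ref{as:c} covers $\cs=\varepsilon$, $\cs=\varepsilon\sigma$ and $\cs=\varepsilon\min\{\sigma,1\}$ for any $\varepsilon>0$. It is implied by each of the two termination conditions of \citet{G21}. The next assumption is used only where it is mentioned.

\begin{assumption}\label{as:lin}
SA1 holds with $\aw=\I$ and $\av=\gamma\I$, where $\gamma>1$. In this case we take $\chi=(\gamma-1)\I$.
\end{assumption}

General linear bounds $\aw=a_W\I$ and $\av=\bar a_V\I$ with $\bar a_V>a_W$ reduce to Assumption~\ref{as:lin} with $\gamma=\bar a_V/a_W$ after replacing $\sigma$ by $a_W\sigma$.

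\section{Stopping criterion design}\label{sec:design}

\subsection{Key observation}

For a state $x$ and a tolerance $c\ge0$, define the stopping index
\[
D(x,c):=\min\{d\ge1: r_d(x)\le c\}.
\]
It is finite when $c>0$, since $\sum_d r_d(x)\le V_\infty(x)$. It equals $1$ when $\sigma(x)=0$.

\begin{proposition}\label{pr:key}
Let $d\ge1$, $u\in\U_d(x)$ and $v=f(x,u)$. Then
\begin{equation}\label{eq:inherit}
V_{d-1}(v)=V_d(x)-\ell(x,u),\qquad r_{d-1}(v)\le r_d(x).
\end{equation}
If moreover $d=D(x,c)$ and $V_0(v)>c$, then
\begin{equation}\label{eq:free}
D(v,c)\le D(x,c)-1,\qquad V_{D(v,c)}(v)\le V_{D(x,c)}(x)-\ell(x,u).
\end{equation}
\end{proposition}

The residual inequality in \eqref{eq:inherit} is a standard fact of dynamic programming, and iterating it gives the terminal stage cost estimate of \citet{G21}. The consequence that matters here is \eqref{eq:free}. It says that the value returned by VI decreases by the full stage cost, with no error term, provided the same tolerance is used at $x$ and at $v$.

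\subsection{Satisfaction of the stopping criterion}

Fix a \emph{tightening function}, that is, a function $\kappa\in\K_\infty$ with $\kappa(s)<s$ for all $s>0$. The basic example is $\kappa=\I/2$. Let
\begin{equation}\label{eq:clip}
\cb(x):=\min\{\cs(x),V_0(x)\}.
\end{equation}
The controller stores a tolerance $c_k$, initialized at $c_0:=\kappa(\cb(x_0))$. The closed loop is
\begin{subequations}\label{eq:loop}
\begin{gather}
d_k=D(x_k,c_k),\qquad u_k\in\U_{d_k}(x_k),\qquad x_{k+1}=f(x_k,u_k),\label{eq:loopa}\\
c_{k+1}=\begin{cases}c_k&\text{if }c_k<\cb(x_{k+1}),\\ \kappa(\cb(x_{k+1}))&\text{otherwise.}\end{cases}\label{eq:loopb}
\end{gather}
\end{subequations}
In the second case of \eqref{eq:loopb} we call $k+1$ a \emph{reset time}, and we also count $0$ as a reset time. Minimizers need not be unique, and our guarantees hold for all solutions. The test involves only the numbers $V_d(x_k)$. These can be read from stored iterates or obtained by solving finite-horizon problems at $x_k$.

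\begin{theorem}\label{th:term}
Suppose Assumption~\ref{as:c} holds. Along any solution to \eqref{eq:loop}, every $d_k$ is finite and \eqref{eq:stop} holds with $x=x_k$ and $d=d_k$. If $k$ is not a reset time, then $d_k\le d_{k-1}-1$. If $k$ is a reset time and $\sigma(x_k)>0$, then
\begin{equation}\label{eq:count}
d_k\le\max\Big\{1,\Big\lceil\frac{V_\infty(x_k)-V_0(x_k)}{c_k}\Big\rceil\Big\}.
\end{equation}
In particular, if Assumption~\ref{as:lin} holds, $\kappa=\I/2$ and $\cs\ge\varepsilon\sigma$ with $\varepsilon\in(0,1]$, then $d_k\le\lceil2(\gamma-1)/\varepsilon\rceil$ for all $k$.
\end{theorem}

Thus \eqref{eq:loop} respects criterion \eqref{eq:stop} at every visited state. The memory only decides which of the indices satisfying the criterion is used.

\section{Main results}\label{sec:main}

\subsection{Relationship between $V_d$ and $V_\infty$}

We need a slight refinement of the near-optimality bound of \citet{G21}. Their bound is recovered with $\chi=\av\circ\aw^{-1}$.

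\begin{proposition}\label{pr:value}
For all $x\in\R^n$ and $d\ge0$, we have $V_d(x)\le V_\infty(x)\le V_d(x)+\chi(r_d(x))$.
\end{proposition}

\subsection{Stability}

\begin{theorem}\label{th:stab}
Suppose Assumption~\ref{as:c} holds and let $\kappa$ be any tightening function. There is $\beta\in\KL$, depending only on $\av,\aw,\alpha_c$ and $\kappa$, such that every solution to \eqref{eq:loop}, from any $x_0\in\R^n$, satisfies
\[
\sigma(x_k)\le\beta(\sigma(x_0),k)\qquad\text{for all }k\ge0.
\]
\end{theorem}

The corresponding estimate of \citet{G21} is $\sigma(x_k)\le\max\{\beta(\sigma(x_0),k),\delta\}$ for $\sigma(x_0)\le\Delta$, and it requires $\cs$ to be small in terms of $\delta,\Delta,\av$ and $\aw$. Theorem~\ref{th:stab} has no offset, no restriction on the initial state and no smallness condition. For instance, the single design $\cs=1$, $\kappa=\I/2$ stabilizes every problem that satisfies SA1 and SA2, and it does not even use $\sigma$. With linear bounds, the convergence is exponential.

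\begin{corollary}\label{co:exp}
Suppose Assumptions~\ref{as:c} and~\ref{as:lin} hold and $\kappa=\I/2$. Every solution to \eqref{eq:loop} satisfies $\sigma(x_k)\le\gamma^2\big(1-\frac1{3\gamma-2}\big)^k\sigma(x_0)$. If in addition $\cs\le\varepsilon\sigma$ for some $\varepsilon>0$, then
\[
\sigma(x_k)\le\big(\gamma+(\gamma-1)\varepsilon\big)\Big(1-\frac1{\Gamma}\Big)^k\sigma(x_0),\qquad \Gamma:=\gamma+2(\gamma-1)\varepsilon .
\]
\end{corollary}

The estimate of \citet{G21} requires $\varepsilon<1/\gamma$. It has the slightly smaller prefactor $\gamma$, but a slower rate, with $\gamma/(1-\gamma\varepsilon)>\Gamma$ in place of $\Gamma$.

\subsection{Policy performance guarantees}

The running cost of a solution is $\Vrun:=\sum_{k\ge0}\ell(x_k,u_k)$.

\begin{theorem}\label{th:perf}
Suppose Assumption~\ref{as:c} holds. Every solution to \eqref{eq:loop} satisfies
\begin{equation}\label{eq:perf}
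V_{d_0}(x_0)\le V_\infty(x_0)\le\Vrun\le V_{d_0}(x_0)+\sum_{j=1}^\infty\chi\big(\kappa^{(j)}(\cb(x_0))\big).
\end{equation}
In particular, for $\kappa=\chi^{-1}\circ(\chi/2)$,
\begin{equation}\label{eq:perf2}
\Vrun\le V_{d_0}(x_0)+\chi(\cs(x_0))\le V_\infty(x_0)+\chi(\cs(x_0)).
\end{equation}
Under Assumption~\ref{as:lin}, this choice is $\kappa=\I/2$ whatever the value of $\gamma$, and
$\Vrun-V_\infty(x_0)\le(\gamma-1)\cs(x_0)$.
\end{theorem}

The error term in \eqref{eq:perf2} is the one that Proposition~\ref{pr:value} and criterion \eqref{eq:stop} give for the value function at $x_0$. It now bounds the loss of the entire infinite run, for arbitrary comparison functions. In the nonlinear case this choice of $\kappa$ requires knowledge of $\chi$. If one uses $\kappa=\I/2$ instead, the series in \eqref{eq:perf} still converges whenever $\int_0^1\chi(s)s^{-1}ds<\infty$.

The bound \eqref{eq:perf} is attained with the classical constant stopping function.

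\begin{theorem}\label{th:sharp}
Let $\chi\in\K_\infty$ satisfy $\chi\ge2\I$, let $\kappa$ be a tightening function, and let $\cs=\varepsilon>0$. There are a problem satisfying SA1 and SA2 with $\aw=\I$ and $\av=\I+\chi$, and a solution to \eqref{eq:loop} with $\cb(x_0)=\varepsilon$, such that
\[
\Vrun=V_\infty(x_0)+\sum_{j=1}^\infty\chi\big(\kappa^{(j)}(\varepsilon)\big).
\]
\end{theorem}

In particular, for $\gamma\ge3$ the factor $\gamma-1$ in Theorem~\ref{th:perf} cannot be lowered.

\subsection{The role of memory}

We now drop \eqref{eq:loopb} and use \eqref{eq:loopa} with $c_k=\cs(x_k)$. We call this the \emph{memoryless loop}. The guarantees of \citet{G21} apply to it, and they can be improved as follows.

\begin{proposition}\label{pr:memless}
The following hold for every solution of the memoryless loop.
\begin{itemize}
\item[(i)] Let $\cs=\varepsilon>0$, and let $T$ be the first time at which $V_0(x_T)\le\varepsilon$. Then $T\le d_0$, $\sum_{k<T}\ell(x_k,u_k)\le V_\infty(x_0)$, and $\aw(\sigma(x_k))\le\max\{\varepsilon,\chi(\varepsilon)\}$ for all $k\ge T$.
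\item[(ii)] Suppose Assumption~\ref{as:lin} holds, $\cs=\varepsilon\sigma$ with $\varepsilon>0$, and $\mu:=1-(\gamma-1)\varepsilon>0$. Then $\sigma(x_k)\le\gamma(1-\mu/\gamma)^k\sigma(x_0)$ and $\Vrun-V_\infty(x_0)\le\gamma(\gamma-1)\varepsilon\sigma(x_0)/\mu$.
\end{itemize}
\end{proposition}

The next theorem shows that item (ii) is nearly optimal. It also covers more general tests. A \emph{memoryless rule} is a set $\mathcal R$ of finite sequences of real numbers. At a state $x$, it stops at the first $d\ge0$ with $(\sigma(x),V_0(x),\dots,V_d(x))\in\mathcal R$ and applies an input in $\U_d(x)$.

\begin{theorem}\label{th:memory}
In this statement, all problems satisfy SA1, SA2 and Assumption~\ref{as:lin}.
\begin{itemize}
\item[(i)] Let $\gamma\ge3$ and $\cs=\varepsilon\sigma$. If $\varepsilon\ge1/(\gamma-2)$, there are a problem and a solution of the memoryless loop with $\sigma(x_k)\ge1$ for all $k$. If $0<\varepsilon<1/(\gamma-2)$, there are a problem and a solution with $\sigma(x_0)=1$ and
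\[
\Vrun-V_\infty(x_0)=\frac{(\gamma-1)^2\varepsilon}{1-(\gamma-2)\varepsilon}.
\]
\item[(ii)] Let $\mathcal R$ be a memoryless rule that stops at every state of every problem, for every $\gamma$. Then, for some $\gamma$, there is a problem on which $\mathcal R$ generates a periodic solution with $\sigma>0$.
\end{itemize}
\end{theorem}

Hence the restriction $\varepsilon<1/\gamma$ of \citet{G21} is close to the limit of any argument that uses only \eqref{eq:stop} at the current state. Holding the tolerance removes the restriction and divides the worst-case loss by at least $\gamma-1$. Theorem~\ref{th:memory} does not concern tests imposed at all states simultaneously.

\subsection{Extensions}

\emph{Stochastic and discounted problems.} Let $x_{k+1}=f(x_k,u_k,w_k)$ with independent, identically distributed $w_k$, and let $\lambda\in(0,1]$. Now $V_\infty$ is the infimum of $\E\sum_k\lambda^k\ell(x_k,u_k)$ over admissible non-anticipative policies, and the last term in \eqref{eq:VI} becomes $\lambda\E_wV_{d-1}(f(x,u,w))$. We assume that $f,\ell,\cs$ and all $V_d$ are Borel, and that the inputs are taken from Borel selections of the $\U_d$. On the right-hand side of \eqref{eq:loopb}, we replace both occurrences of $c_k$ by
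\begin{equation}\label{eq:mart}
\hat c_{k+1}:=c_k/\lambda+r_{d_k-1}(x_{k+1})-\E_w\,r_{d_k-1}(f(x_k,u_k,w)).
\end{equation}
For $\lambda=1$ the tolerance is thus held in conditional mean, in the spirit of the martingale budgets of \citet{BET09}. Without noise and discounting, $\hat c_{k+1}=c_k$.

\begin{theorem}\label{th:stoch}
In this setting, suppose that the inequalities in SA1, SA2 and Assumption~\ref{as:c} hold, and that \eqref{eq:chi} holds with a concave $\chi\in\K_\infty$. Let $\kappa=\chi^{-1}\circ(\chi/2)$. Then every $d_k$ is finite and
\[
\E\sum_{k\ge0}\lambda^k\ell(x_k,u_k)\le V_\infty(x_0)+\chi(\cs(x_0)).
\]
If $\lambda=1$, then $\sigma(x_k)\to0$ almost surely and, for all $\delta>0$,
\[
\mathbb P\Big(\sup_k\sigma(x_k)>\delta\Big)\le\frac{(\I+\chi)(\av(\sigma(x_0)))}{\aw(\delta)}.
\]
If Assumption~\ref{as:lin} holds and $\cs\le\varepsilon\sigma$, then $\E\sigma(x_k)\le\Gamma\lambda^{-k}(1-1/\Gamma)^k\sigma(x_0)$, with $\Gamma$ as in Corollary~\ref{co:exp}.
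\end{theorem}

\emph{Weaker detectability and non-zero initialization.} We return to problem \eqref{eq:sys}. The next statement follows from the usual rotation of the stage cost; see, e.g., \citet{DAR11}.

\begin{proposition}\label{pr:rot}
Start VI from $V_{-1}=g$. Suppose that item (i) of SA1, SA2 and Assumption~\ref{as:c} hold, and that there are $\alpha_g,\overline\alpha_g\in\K_\infty$ with
\[
|g(x)|\le\overline\alpha_g(\sigma(x)),\qquad \ell(x,u)+g(f(x,u))-g(x)\ge\alpha_g(\sigma(x))
\]
for all $x$ and $u\in\U(x)$. Suppose also that either $g\le0$ or item (ii) of SA1 holds. Replace $V_0$ by $V_0-g$ in \eqref{eq:clip}, and let $\chi=(\av+\overline\alpha_g)\circ\alpha_g^{-1}$. Then the estimate of Theorem~\ref{th:stab} holds for some $\beta\in\KL$, and so does \eqref{eq:perf}. For $\kappa=\chi^{-1}\circ(\chi/2)$, \eqref{eq:perf2} holds as well.
\end{proposition}

The choice $g=-W$ covers stage costs that are detectable through a known storage function $W\ge0$, as in \citet{P17}; see also \citet{GMTT05}. Such costs need not satisfy item (ii) of SA1, which is assumed in both \citet{G21} and \citet{G26}.

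\section{Illustrative Examples}\label{sec:example}

\emph{No single iterate is stabilizing.} Let $x\in\R$, $f(x,u)=x+u$, $\U(x)=\{0,-x\}$, $\sigma(x)=|x|$ and $\ell(x,u)=|x|+h(|u|)$, where $h(s)=\sqrt s+s^2$. Then SA1 holds with $\aw=\I$ and $\av=\I+h$, and
\[
V_\infty(x)=|x|+h(|x|),\qquad V_d(x)=|x|+\min\{d|x|,h(|x|)\}.
\]
If $d|x|<h(|x|)$, then $\U_d(x)=\{0\}$. For every $d$, the policy of iteration $d$ therefore has non-zero equilibria arbitrarily close to the origin, and others arbitrarily far from it. Semiglobal practical stability is the most that a scheme returning one iterate can achieve here, and $d_k$ cannot be bounded uniformly over all initial states in Theorem~\ref{th:stab}. Controller \eqref{eq:loop} has $c_0<|x_0|$ for $x_0\ne0$. This forces $d_0|x_0|>h(|x_0|)$, so it applies the optimal input $u_0=-x_0$.

\medskip\noindent\emph{Cubic integrator.} The example of \citet{G21} has state $(y,z)\in\R^2$, dynamics $(y^+,z^+)=(y+u,z+u^3)$, measure $\sigma=|y|^3+|z|$ and stage cost $\ell=\sigma+|u|^3$. As recalled there, Assumption~\ref{as:lin} holds with $\gamma=14$. Table~\ref{tab} compares the guarantees for $\cs=\varepsilon\sigma$. With $\varepsilon=1$ and $\kappa=\I/2$, Theorem~\ref{th:term} and Corollary~\ref{co:exp} ensure global exponential stability with at most $26$ iterations at any time. The a priori number of iterations quoted in \citet{G21} is $71$.

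\begin{table}[ht]
\centering\small
\begin{tabular}{llccc}
\toprule
Result & Test needed at & Range of $\varepsilon$ & Loss bound & $\gamma=14$, $\varepsilon=0.01$\\
\midrule
\citet{G21} & current state & $\varepsilon<\frac1\gamma$ & $\frac{\gamma^3\varepsilon}{1-\gamma\varepsilon}$ & $31.9$\\[3pt]
\citet{GR08} & all states & $\varepsilon<1$ & $\frac{\gamma\varepsilon}{1-\varepsilon}$ & $0.141$\\[3pt]
Proposition~\ref{pr:memless} & current state & $\varepsilon<\frac1{\gamma-1}$ & $\frac{\gamma(\gamma-1)\varepsilon}{1-(\gamma-1)\varepsilon}$ & $2.09$\\[3pt]
Theorem~\ref{th:perf} & current state & any $\varepsilon>0$ & $(\gamma-1)\varepsilon$ & $0.13$\\
\bottomrule
\end{tabular}
\caption{Guaranteed stability range and bound on $(\Vrun-V_\infty(x_0))/\sigma(x_0)$ under Assumption~\ref{as:lin}. Only the last row uses memory.}\label{tab}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

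When VI is stopped by a test at the current state, one scalar of memory separates stability from accuracy. In the undiscounted deterministic case, stability holds for every stopping function satisfying Assumption~\ref{as:c}, and the size of this function only trades performance against computation. We have assumed an exact model and exact iterates, and we cover only the initial value functions of Proposition~\ref{pr:rot}. Robustness to model errors and arbitrary initial value functions remain to be studied for this scheme.

\section{Proofs}\label{sec:proofs}

Along a solution we write $\ell_k:=\ell(x_k,u_k)$ and $P_k:=V_{d_k}(x_k)$. By \eqref{eq:VI} and \eqref{eq:chain},
\begin{equation}\label{eq:P}
\aw(\sigma(x_k))\le V_0(x_k)\le\ell_k\le P_k\le V_\infty(x_k)\le\av(\sigma(x_k)).
\end{equation}

\subsection{Proofs of Propositions \ref{pr:key} and \ref{pr:value}}

Let $d\ge1$, $u\in\U_d(x)$ and $v=f(x,u)$. By \eqref{eq:VI},
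\[
V_d(x)=\ell(x,u)+V_{d-1}(v),\qquad V_{d-1}(x)\le\ell(x,u)+V_{d-2}(v).
\]
The equality is the first part of \eqref{eq:inherit}, and subtracting gives the second. If $d=D(x,c)$, then $r_{d-1}(v)\le c$. If also $r_0(v)=V_0(v)>c$, then $d-1\ge1$, and so $D(v,c)\le d-1$. By \eqref{eq:chain}, $V_{D(v,c)}(v)\le V_{d-1}(v)=V_d(x)-\ell(x,u)$. This proves Proposition~\ref{pr:key}.

The lower bound in Proposition~\ref{pr:value} is part of \eqref{eq:chain}. The upper bound for $d=0$ is \eqref{eq:chi}. If it holds for $d-1$ at all states, then, with $u$ and $v$ as above,
\[
V_\infty(x)\le\ell(x,u)+V_\infty(v)\le\ell(x,u)+V_{d-1}(v)+\chi(r_{d-1}(v))\le V_d(x)+\chi(r_d(x)).
\]
This completes the induction. \hfill$\blacksquare$

\medskip
Applying Proposition~\ref{pr:value} at $x_{k+1}$ with index $d_k-1$, and then \eqref{eq:inherit}, shows that every step of the form \eqref{eq:loopa} satisfies
\begin{equation}\label{eq:paid}
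V_\infty(x_{k+1})\le P_k-\ell_k+\chi(c_k).
\end{equation}

\subsection{Proof of Theorem \ref{th:term}}

Let $\alpha:=\min\{\alpha_c,\aw\}\in\K$. By Assumption~\ref{as:c} and \eqref{eq:chain}, $\cb(x)\ge\alpha(\sigma(x))$ for all $x$. We show by induction on $k$ that $d_k$ is finite.

Suppose $k$ is a reset time. If $\sigma(x_k)=0$, then $d_k=1$. Otherwise $c_k>0$ and $d_k$ is finite. If in this case $d_k\ge2$, then
\[
(d_k-1)c_k<\sum_{d=1}^{d_k-1}r_d(x_k)\le V_\infty(x_k)-V_0(x_k),
\]
which gives \eqref{eq:count}. Suppose $k$ is not a reset time. Then $c_k=c_{k-1}<\cb(x_k)\le V_0(x_k)$, and \eqref{eq:free} gives $d_k\le d_{k-1}-1$.

In both cases $c_k\le\cb(x_k)\le\cs(x_k)$, so \eqref{eq:stop} holds. Under the conditions of the last claim, $c_k\ge\varepsilon\sigma(x_k)/2$ at reset times and $V_\infty-V_0\le(\gamma-1)\sigma$. The claim follows at reset times from \eqref{eq:count}, or from $d_k=1$ if $\sigma(x_k)=0$. It follows at the other times because $d_k$ decreases. \hfill$\blacksquare$

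\subsection{Proof of Theorem \ref{th:stab}}

We first derive an inequality that will also give Theorem~\ref{th:perf}. Let $0=\tau_0<\tau_1<\cdots$ be the reset times. There are infinitely many, since the positive integer $d_k$ decreases at all other times. The tolerance is constant on each interval $\tau_{j-1}\le k<\tau_j$, and \eqref{eq:loopb} gives $c_{\tau_j}\le\kappa(c_{\tau_{j-1}})$. Hence $(c_k)$ is non-increasing and
\begin{equation}\label{eq:levels}
c_{\tau_{j-1}}\le\kappa^{(j)}(\cb(x_0)),\qquad j\ge1.
\end{equation}
By \eqref{eq:free} and \eqref{eq:paid} respectively,
\begin{equation}\label{eq:step}
P_{k+1}\le\begin{cases}P_k-\ell_k&\text{if $k+1$ is not a reset time},\\ P_k-\ell_k+\chi(c_k)&\text{if $k+1$ is a reset time}.\end{cases}
\end{equation}
Summing, we obtain for every $N\ge0$
\begin{equation}\label{eq:master}
\sum_{k=0}^{N-1}\ell_k+P_N\le P_0+\sum_{j\ge1:\ \tau_j\le N}\chi(c_{\tau_{j-1}}).
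\end{equation}

For the rest of this proof take $\chi=\av\circ\aw^{-1}$. The series in \eqref{eq:perf} may diverge, so we argue in three steps. Given $\delta>0$, set
\[
\delta':=\av^{-1}(\aw(\delta)),\qquad\eta:=\kappa(\alpha(\delta'))>0.
\]

\emph{Step 1: $c_k\le\eta$ implies $\sigma(x_k)\le\delta$.} Let $\tau$ be the last reset time with $\tau\le k$. Then
\[
\kappa(\alpha(\sigma(x_\tau)))\le\kappa(\cb(x_\tau))=c_k\le\eta,
\]
so $\sigma(x_\tau)\le\delta'$. By \eqref{eq:P} and \eqref{eq:step}, $\aw(\sigma(x_k))\le P_k\le P_\tau\le\av(\delta')=\aw(\delta)$, as claimed. Since $c_k\le c_0\le\av(\sigma(x_0))$, it follows that
\begin{equation}\label{eq:US}
\sigma(x_0)\le\av^{-1}(\eta)\quad\Longrightarrow\quad\sigma(x_k)\le\delta\ \text{ for all }k\ge0.
\end{equation}

\emph{Step 2: the tolerance reaches $\eta$ in bounded time.} Let $\Delta>0$, $\sigma(x_0)\le\Delta$ and $A:=\av(\Delta)$, so that $\cb(x_0)\le P_0\le A$. The sequence $\kappa^{(j)}(A)$ decreases to a fixed point of $\kappa$, which must be $0$. The number $M$ of indices $j\ge1$ with $\kappa^{(j)}(A)>\eta$ is therefore finite. Put $B:=A+M\chi(A)$.

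Suppose $c_N>\eta$. Then $\ell_k\ge V_0(x_k)\ge c_k>\eta$ for all $k\le N$. By \eqref{eq:levels}, the last sum in \eqref{eq:master} has at most $M$ terms, each at most $\chi(A)$. Thus
\[
N\eta+\aw(\sigma(x_N))\le B.
\]
If instead $c_N\le\eta$, Step 1 applies. We conclude that
\begin{equation}\label{eq:UA}
\sigma(x_N)\le\max\{\delta,\aw^{-1}(B)\}\ \text{ for all }N\ge0,\qquad\sigma(x_N)\le\delta\ \text{ for all }N>B/\eta.
\end{equation}

\emph{Step 3: construction of $\beta$.} For $s\ge0$ and $t\in\R$, let $b(s,t)$ be the supremum of $\sigma(x_k)$ over all integers $k\ge\max\{t,0\}$ and all solutions with $\sigma(x_0)\le s$ of all problems with the given $\av,\aw,\alpha_c,\kappa$. We set $\sup\emptyset=0$. The function $b$ is non-decreasing in $s$ and non-increasing in $t$. The constants $\eta$ and $B$ depend only on these four functions and on $\delta,\Delta$. Hence \eqref{eq:UA} shows that $b$ is finite and that $b(s,t)\to0$ as $t\to\infty$, and \eqref{eq:US} shows that $b(s,0)\to0$ as $s\to0$. The average
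\[
\beta(s,t):=se^{-t}+\int_1^2\!\!\int_0^1 b(as,t-\theta)\,d\theta\,da
\]
is then continuous, belongs to $\KL$, and satisfies $\beta\ge b$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{co:exp}}

Let $Y_k:=P_k+2(\gamma-1)c_k\ge\sigma(x_k)$. If $k+1$ is a reset time, then $c_{k+1}\le c_k/2$. Hence \eqref{eq:step} gives $Y_{k+1}\le Y_k-\ell_k$ for all $k$. From $P_k\le\gamma\sigma(x_k)\le\gamma\ell_k$ and $c_k\le\ell_k$ we get $Y_k\le(3\gamma-2)\ell_k$, and so $Y_{k+1}\le(1-\frac1{3\gamma-2})Y_k$. Moreover, $Y_0=P_0+(\gamma-1)\cb(x_0)\le\gamma P_0\le\gamma^2\sigma(x_0)$. This proves the first estimate.

If $\cs\le\varepsilon\sigma$, then $c_k\le\varepsilon\sigma(x_k)$. Thus $Y_k\le\Gamma\sigma(x_k)\le\Gamma\ell_k$ and $Y_0\le(\gamma+(\gamma-1)\varepsilon)\sigma(x_0)$, which gives the second estimate. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:perf}}

The first two inequalities in \eqref{eq:perf} follow from \eqref{eq:chain} and the definition of $V_\infty$. For the third, insert \eqref{eq:levels} in \eqref{eq:master}, which holds for any $\chi\in\K_\infty$ satisfying \eqref{eq:chi}, and let $N\to\infty$. The function $\kappa=\chi^{-1}\circ(\chi/2)$ is a tightening function with $\chi\circ\kappa^{(j)}=2^{-j}\chi$. For this choice, the series equals $\chi(\cb(x_0))\le\chi(\cs(x_0))$. \hfill$\blacksquare$

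\subsection{Proof of Theorem \ref{th:sharp}}

We describe problems by countable directed graphs with positive node weights and finitely many outgoing edges per node. The inputs at a node are its outgoing edges, and an \emph{exit} is an edge to the origin. To fit \eqref{eq:sys}, place node number $i\ge1$, of weight $\omega$, at $(\omega,i)\in\R^2$, and let $\sigma(y,z)=|y|$. Every other point $x\in\R^2$, including the origin, has a single input, which leads to the origin at cost $\sigma(x)$. Then SA2 holds, and SA1 with $\aw=\I\le\av$ has to be checked only at the nodes.

Given positive sequences $(s_j)_{j\ge0}$ and $(p_j)_{j\ge0}$, the \emph{ladder} has nodes $a_j$ of weight $s_j$ and $b_j$ of weight $p_j$. Its edges are $a_j\to b_j$ with cost $s_j$, $b_j\to a_{j+1}$ with cost $p_j$, and an exit from $b_j$ with cost $p_j+s_{j+1}$. Going on from $b_j$ costs $p_j+s_{j+1}$ in the first two stages alone, so the exit is optimal. Consequently, optimal input sequences exist, $V_0=\sigma$, and
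\begin{equation}\label{eq:ladder}
\begin{gathered}
V_\infty(b_j)=p_j+s_{j+1},\qquad V_\infty(a_j)=s_j+p_j+s_{j+1},\\
r_1(a_j)=p_j,\qquad r_2(a_j)=r_1(b_j)=s_{j+1}.
\end{gathered}
\end{equation}
Both edges leaving $b_j$ belong to $\U_1(b_j)$.

Take $s_j=\kappa^{(j)}(\varepsilon)$ and $p_j=\chi(s_j)-s_{j+1}$. Since $\chi\ge2\I$, we have $p_j>s_j>s_{j+1}$. By \eqref{eq:ladder}, $V_\infty(a_j)=s_j+\chi(s_j)$ and $V_\infty(b_j)=\chi(s_j)\le\chi(p_j)$. So SA1 holds with $\av=\I+\chi$, and \eqref{eq:chi} holds.

Start at $x_0=a_0$, where $\cb(a_0)=\varepsilon$. A reset at $a_j$ sets the tolerance to $\kappa(s_j)=s_{j+1}$, and the state moves to $b_j$. There $\cb(b_j)=\min\{\varepsilon,p_j\}>s_{j+1}$, so the tolerance is held. The stopping index is $1$, and the edge to $a_{j+1}$ may be chosen. As $\cb(a_{j+1})=s_{j+1}$, a new reset occurs. Therefore $a_0,b_0,a_1,b_1,\dots$ is a solution to \eqref{eq:loop}. Since $s_j\to0$, its cost is
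\[
\sum_{j\ge0}\big(s_j-s_{j+1}+\chi(s_j)\big)=s_0+\sum_{j\ge0}\chi(s_j)=V_\infty(a_0)+\sum_{j\ge1}\chi(s_j),
\]
as claimed. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:memless}}

(i) Whenever $V_0(x_{k+1})>\varepsilon$, \eqref{eq:free} gives $d_{k+1}\le d_k-1$ and $P_{k+1}\le P_k-\ell_k$. Since $d_k\ge1$, this forces $T\le d_0$. If $T\ge1$, summing and using $\ell_{T-1}\le P_{T-1}$ gives $\sum_{k<T}\ell_k\le P_0\le V_\infty(x_0)$.

Let $k\ge T$. If $V_0(x_k)\le\varepsilon$, then $\aw(\sigma(x_k))\le\varepsilon$. Otherwise, let $t<k$ be the last time with $V_0(x_t)\le\varepsilon$. By \eqref{eq:P} and \eqref{eq:chi},
\[
\aw(\sigma(x_k))\le P_k\le P_t-\ell_t\le V_\infty(x_t)-V_0(x_t)\le\chi(\varepsilon).
\]

(ii) By \eqref{eq:paid}, \eqref{eq:P} and $\sigma(x_k)\le\ell_k$, we have $V_\infty(x_{k+1})\le V_\infty(x_k)-\mu\ell_k$. As $\ell_k\ge V_\infty(x_k)/\gamma$ and $\sigma\le V_\infty\le\gamma\sigma$, the decay estimate follows. Summation gives $\Vrun\le V_\infty(x_0)/\mu$. Hence $\Vrun-V_\infty(x_0)\le(1-\mu)\gamma\sigma(x_0)/\mu$, which is the stated bound. \hfill$\blacksquare$

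\subsection{Proof of Theorem \ref{th:memory}}

(i) Let $e:=\min\{\varepsilon,1/(\gamma-2)\}\le1$, $p:=(\gamma-1)/(1+e)$ and $q:=ep$. Consider the ladder with $s_j=q^j$ and $p_j=pq^j$. By \eqref{eq:ladder}, $V_\infty(a_j)=\gamma s_j$ and $V_\infty(b_j)=(1+e)p_j\le\gamma p_j$, so Assumption~\ref{as:lin} holds. The input at $a_j$ is forced. At $b_j$ we have $r_1(b_j)=ep_j\le\varepsilon\sigma(b_j)$, so the stopping index is $1$. Hence $a_0,b_0,a_1,\dots$ is a solution of the memoryless loop.

If $\varepsilon\ge1/(\gamma-2)$, then $q=1$ and $p=\gamma-2\ge1$, so $\sigma(x_k)\ge1$ for all $k$. Otherwise $e=\varepsilon$ and $q<1$, and
\[
\Vrun-V_\infty(a_0)=\frac{1+p}{1-q}-\gamma=\frac{\gamma+\varepsilon}{1-(\gamma-2)\varepsilon}-\gamma=\frac{(\gamma-1)^2\varepsilon}{1-(\gamma-2)\varepsilon}.
\]

(ii) The uncontrolled system $x^+=x/2$ with $\ell=\sigma=|x|$ satisfies Assumption~\ref{as:lin} with $\gamma=2$, and $V_j(1)=2-2^{-j}$. Let $d$ be the index at which $\mathcal R$ stops at $x=1$.

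Consider the cycle $z_0\to z_1\to\dots\to z_d\to z_0$, in which $z_j$ has weight $2^{-j}$ and the cycle edge leaving $z_j$ has cost $2^{-j}$. Add an exit of cost $2$ at $z_0$. It is optimal to exit at the first visit to $z_0$. Thus $V_\infty\le3$ on the cycle, and Assumption~\ref{as:lin} holds with $\gamma=3\cdot2^d$. We have $\sigma(z_0)=1$ and $V_j(z_0)=2-2^{-j}$ for $0\le j\le d$. The rule therefore stops at index $d$ at $z_0$. As $V_d(z_0)<2$, the exit is not in $\U_d(z_0)$. The inputs at the other nodes are forced, so the solution from $z_0$ follows the cycle forever. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:stoch}}

Inequalities \eqref{eq:chain} still hold, because $V_d$ is a lower bound on the expected cost of the first $d+1$ stages under any policy. For $d\ge1$, $u\in\U_d(x)$ and $v=f(x,u,w)$, the subtraction used for \eqref{eq:inherit} gives
\begin{equation}\label{eq:sinherit}
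\lambda\E_wV_{d-1}(v)=V_d(x)-\ell(x,u),\qquad\lambda\E_wr_{d-1}(v)\le r_d(x).
\end{equation}
Since $\chi$ is concave and $\chi(0)=0$, every integrable random variable $Z\ge0$ satisfies
\begin{equation}\label{eq:jensen}
\lambda\E\chi(Z)\le\chi(\lambda\E Z).
\end{equation}
The Borel function $\bar V:=\sup_dV_d\le V_\infty$ satisfies $\bar V\le V_0+\chi(r_0)$, and $\bar V(x)\le\ell(x,u)+\lambda\E_w\bar V(f(x,u,w))$ for all $u\in\U(x)$. The induction used for Proposition~\ref{pr:value}, now with \eqref{eq:sinherit} and \eqref{eq:jensen}, yields $\bar V\le V_d+\chi(r_d)$ for all $d\ge0$.

Let $\E_k$ denote expectation conditional on the history up to time $k$. At reset times, $d_k$ is finite as in Theorem~\ref{th:term}. Whenever $d_k$ is finite, \eqref{eq:mart} and \eqref{eq:sinherit} give
\[
\hat c_{k+1}\ge r_{d_k-1}(x_{k+1})\ge0,\qquad\lambda\E_k\hat c_{k+1}=c_k.
\]
Put $Y_k:=P_k+2\chi(c_k)$. We claim that $d_{k+1}$ is finite and that
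\begin{equation}\label{eq:spath}
Y_{k+1}\le V_{d_k-1}(x_{k+1})+2\chi(\hat c_{k+1}).
\end{equation}
If $k+1$ is not a reset time, then $r_{d_k-1}(x_{k+1})\le c_{k+1}=\hat c_{k+1}<r_0(x_{k+1})$. Hence $d_k\ge2$ and $d_{k+1}\le d_k-1$, and \eqref{eq:spath} follows. If $k+1$ is a reset time, then
\[
P_{k+1}\le\bar V(x_{k+1})\le V_{d_k-1}(x_{k+1})+\chi(\hat c_{k+1}),\qquad 2\chi(c_{k+1})=\chi(\cb(x_{k+1}))\le\chi(\hat c_{k+1}),
\]
and \eqref{eq:spath} follows again. Taking conditional expectations and using \eqref{eq:sinherit} and \eqref{eq:jensen}, we obtain
\begin{equation}\label{eq:super}
\lambda\E_kY_{k+1}\le Y_k-\ell_k.
\end{equation}
Therefore $\E\sum_k\lambda^k\ell_k\le Y_0=P_0+\chi(\cb(x_0))$, which gives the cost bound.

If $\lambda=1$, then $\sum_k\aw(\sigma(x_k))<\infty$ almost surely, so $\sigma(x_k)\to0$. Moreover, $(Y_k)$ is a non-negative supermartingale with $Y_k\ge\aw(\sigma(x_k))$ and $Y_0\le(\I+\chi)(\av(\sigma(x_0)))$. The maximal inequality $\mathbb P(\sup_kY_k\ge y)\le Y_0/y$ gives the probability bound.

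Finally, under Assumption~\ref{as:lin} with $\cs\le\varepsilon\sigma$, we have $c_k\le\cb(x_k)\le\varepsilon\sigma(x_k)$. Hence $\sigma(x_k)\le Y_k\le\Gamma\sigma(x_k)\le\Gamma\ell_k$, and \eqref{eq:super} gives $\E Y_{k+1}\le\lambda^{-1}(1-1/\Gamma)\E Y_k$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:rot}}

Let $\tilde\ell(x,u):=\ell(x,u)+g(f(x,u))-g(x)\ge\alpha_g(\sigma(x))$, and mark the associated quantities with a tilde. By induction, VI for $\tilde\ell$ started from zero produces $\tilde V_d=V_d-g$, with the same residuals and minimizers. The closed loop in the statement is therefore \eqref{eq:loop} for $\tilde\ell$.

Along any admissible trajectory,
\[
\sum_{k<N}\tilde\ell(x_k,u_k)=\sum_{k<N}\ell(x_k,u_k)+g(x_N)-g(x_0).
\]
If $\tilde J<\infty$, then $\sigma(x_N)\to0$, so $g(x_N)\to0$ and $J=\tilde J+g(x_0)$. Conversely, if $J<\infty$, then $g(x_N)$ is bounded above, either because $g\le0$ or because item (ii) of SA1 forces $\sigma(x_N)\to0$. Then $\tilde J<\infty$.

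Thus $J=\tilde J+g(x_0)$ for all input sequences, both sides being possibly infinite. The rotated problem satisfies SA1 with $\av+\overline\alpha_g$ and $\alpha_g$ in place of $\av$ and $\aw$. It remains to apply Theorems~\ref{th:stab} and~\ref{th:perf} to it, and to add $g(x_0)$ to each member of the cost estimates. \hfill$\blacksquare$

\begin{thebibliography}{13}

\bibitem[Alamir(2017)]{A17}
M.~Alamir. Contraction-based nonlinear model predictive control formulation without stability-related terminal constraints. \emph{Automatica}, 75:288--292, 2017.

\bibitem[Bouchard et~al.(2009)]{BET09}
B.~Bouchard, R.~Elie, and N.~Touzi. Stochastic target problems with controlled loss. \emph{SIAM Journal on Control and Optimization}, 48(5):3123--3150, 2009.

\bibitem[de~Oliveira~Kothare and Morari(2000)]{KM00}
S.~L. de~Oliveira~Kothare and M.~Morari. Contractive model predictive control for constrained nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 45(6):1053--1071, 2000.

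\bibitem[Diehl et~al.(2011)]{DAR11}
M.~Diehl, R.~Amrit, and J.~B. Rawlings. A Lyapunov function for economic optimizing model predictive control. \emph{IEEE Transactions on Automatic Control}, 56(3):703--707, 2011.

\bibitem[Granzotto et~al.(2021)]{G21}
M.~Granzotto, R.~Postoyan, D.~Ne\v{s}i\'c, L.~Bu\c{s}oniu, and J.~Daafouz. When to stop value iteration: stability and near-optimality versus computation. In \emph{Learning for Dynamics and Control}, PMLR 144:412--424, 2021. arXiv:2011.10167.

\bibitem[Granzotto et~al.(2026)]{G26}
M.~Granzotto, R.~Postoyan, D.~Ne\v{s}i\'c, L.~Bu\c{s}oniu, and J.~Daafouz. Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees. arXiv:2606.23229, 2026.

\bibitem[Grimm et~al.(2005)]{GMTT05}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. \emph{IEEE Transactions on Automatic Control}, 50(5):546--558, 2005.

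\bibitem[Gr\"une and Rantzer(2008)]{GR08}
L.~Gr\"une and A.~Rantzer. On the infinite horizon performance of receding horizon controllers. \emph{IEEE Transactions on Automatic Control}, 53(9):2100--2111, 2008.

\bibitem[Jahn and Pannek(2011)]{JP11}
T.~Jahn and J.~Pannek. Stability of constrained adaptive model predictive control algorithms. arXiv:1105.3266, 2011.

\bibitem[Krener(2016)]{K16}
A.~J. Krener. Adaptive horizon model predictive control. arXiv:1602.08619, 2016.

\bibitem[Michalska and Mayne(1993)]{MM93}
H.~Michalska and D.~Q. Mayne. Robust receding horizon control of constrained nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 38(11):1623--1633, 1993.

\bibitem[Pannek and Worthmann(2011)]{PW11}
J.~Pannek and K.~Worthmann. Stability and performance guarantees for MPC algorithms without terminal constraints. arXiv:1109.6153, 2011.

\bibitem[Postoyan et~al.(2017)]{P17}
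R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c, and J.~Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. \emph{IEEE Transactions on Automatic Control}, 62(6):2736--2749, 2017.

\end{thebibliography}

\end{document}
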